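\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A short proof of convergence rate bounds for the nonconvex proximal ADMM with over-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence rate bounds of Gon\c{c}alves, Melo and Monteiro for the proximal alternating direction method of multipliers (ADMM) on nonconvex linearly constrained problems, with any stepsize in $(0,2)$. No decreasing potential function is constructed. The bounds come from one linear combination of two inequalities between sums of squared steps. The hypotheses are those of the original theorem, and the constants are the same or better.
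\end{abstract}

\section{Introduction}

The problem studied in this note is
\begin{equation}\label{prob}
\min\{f(x)+g(y): Ax+By=b,\ x\in\R^n,\ y\in\R^p\},
\end{equation}
where $A\in\R^{l\times n}$, $B\in\R^{l\times p}$ and $b\in\R^l$. The function $f$ is proper and lower semicontinuous, $g$ is differentiable, and neither has to be convex. An iteration of the proximal ADMM takes a proximal step in $x$, and then one in $y$, on the augmented Lagrangian
\[
\cL_\beta(x,y,\lambda):=f(x)+g(y)-\inner{\lambda}{Ax+By-b}+\frac\beta2\|Ax+By-b\|^2 .
\]
It ends with an ascent step in $\lambda$ of size $\theta\beta$. Gon\c{c}alves, Melo and Monteiro \cite[Theorem~2.2]{GMM} proved that, for every $\theta\in(0,2)$ and suitable penalty and proximal parameters, one of the first $k$ iterates is stationary up to an explicit ${\cal O}(1/\sqrt k)$ error.

We reprove this theorem by comparing two totals. Let $Y$ be the sum of the squared $y$-steps, and let $\Lambda$ be the amount by which the multiplier steps have raised $\cL_\beta$. Apart from terms due to the starting point, the $y$-steps lower $\cL_\beta$ by at least $2aY$, while the triangle inequality gives $\Lambda\le2\kappa Y$. Here $a$ and $\kappa$ are explicit constants, and the parameter condition of \cite{GMM} says exactly that $\kappa<a$. Both totals are therefore controlled by the net decrease of $\cL_\beta$. Since the totals are nondecreasing, it is enough to bound that decrease along a subsequence.

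The proof in \cite{GMM} passes through ten intermediate results and two auxiliary lemmas. It adds correction terms to $\cL_\beta$, proves that the corrected sequence decreases, uses this monotonicity to bound the sequence below at every iteration, and then performs a second summation to control the multipliers. The argument below needs no corrected Lagrangian, no descent property and no second summation. It also has no separate cases for $\theta=1$ or for the first iteration.
\\[2mm]
{\bf Earlier related work.}
For $\theta=1$, the technique of bounding multiplier steps by primal steps in the descent estimate for $\cL_\beta$ was developed in \cite{HLR,LP,WYZ}. Paper \cite{YPC} allows stepsizes below the golden ratio for a structured model. The closest work is \cite{GMM} itself, from which we keep the recursion \eqref{rec}, the fictitious initial step $(\Delta y_0,\Delta\lambda_0)$ and the standard one-iteration estimates behind Lemma~\ref{lem:primal}. Inequality \eqref{low} is also used there, and appears earlier in the proof of \cite[Lemma~3.5]{Hong}. All of these are derived again below.

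Later analyses for $\theta\in(0,2)$, carried out for other variants or under other hypotheses, include \cite{MM,BN,Yas,HPG}. Each of them carries correction terms like those of \cite{GMM} from one iteration to the next. We borrow two devices from this line of work. Convexity of the square replaces a tuned Young inequality, as in Bo\c{t} and Nguyen \cite{BN}. The multiplier estimate is given a weight larger than one, as in Yashtini \cite[Lemma~8]{Yas}. Finally, closing a loop of inequalities between norms of whole sequences is the small-gain argument of control theory, which has been applied to distributed gradient methods in \cite{XZSX,NOS}. The contribution of this note is to show that such an argument replaces the potential function altogether and gives the full theorem of \cite{GMM}, including its dependence on the starting point.
\\[2mm]
{\bf Organization of the note.}
Subsection~\ref{sec:not} fixes notation and recalls three elementary facts. Section~\ref{sec:method} states the method and the theorem, and Section~\ref{sec:proof} contains the proof.

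\subsection{Notation and basic facts}\label{sec:not}

Norms are Euclidean, and $\|x\|_G^2:=\inner{Gx}{x}$ for a symmetric positive semidefinite $G$. For a sequence $\{z_k\}$ we write $\Delta z_k:=z_k-z_{k-1}$, $k\ge1$. The orthogonal projection onto $\im(B^*)$ is $\cP$. The least eigenvalue of $B^*B$ is $\sigma_B$, and its least positive eigenvalue is $\sigma_B^+$. The symbol $\partial f$ stands for the limiting subdifferential, which contains every Fr\'echet subgradient \cite[Definition~8.3]{RW}.

\begin{itemize}
\item[(F1)] If $f$ is proper, $h$ is differentiable and $\bar x$ minimizes $f+h$, then $-\nabla h(\bar x)\in\partial f(\bar x)$. Indeed, $f(x)-f(\bar x)\ge h(\bar x)-h(x)=\inner{-\nabla h(\bar x)}{x-\bar x}+o(\|x-\bar x\|)$.
\item[(F2)] If $\bar y$ minimizes a $\mu$-strongly convex function $\psi$, then $\psi(y)\ge\psi(\bar y)+\frac\mu2\|y-\bar y\|^2$ for all $y$.
\item[(F3)] If $v\in\im(B)$, then $\|B^*v\|^2\ge\sigma_B^+\|v\|^2$. Indeed, $\im(B)$ is spanned by the eigenvectors of $BB^*$ with positive eigenvalues, and these eigenvalues are shared by $B^*B$.
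\end{itemize}

\section{The proximal ADMM and its convergence rate}\label{sec:method}

This section records the setting of \cite{GMM} and states the theorem. The assumptions on \eqref{prob} are:
\begin{itemize}
\item[\bf(A0)] $f:\R^n\to(-\infty,\infty]$ is proper and lower semicontinuous;
\item[\bf(A1)] $B\neq0$, $b\in\im(B)$ and $\im(A)\subset\im(B)$;
\item[\bf(A2)] $g:\R^p\to\R$ is differentiable, and $\cP\nabla g$ is Lipschitz continuous with constant $L>0$;
\item[\bf(A3)] $g+\frac m2\|\cdot\|^2$ is convex for some $m\ge0$;
\item[\bf(A4)] $\bar\cL:=\inf_{x,y}\{f(x)+g(y)+\frac{\bar\beta}2\|Ax+By-b\|^2\}>-\infty$ for some $\bar\beta\ge0$.
\end{itemize}

\medskip\hrule\medskip
\noindent{\bf Proximal ADMM}
\medskip\hrule
\begin{itemize}
\item[(0)] Take a starting point $(x_0,y_0,\lambda_0)$, a symmetric positive semidefinite $G\in\R^{n\times n}$ and $\theta\in(0,2)$. Put $q:=|\theta-1|<1$ and $\gamma:=\theta/(1-q)^2$. Take $\tau\ge0$ and a positive $\beta\ge\bar\beta$ for which
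\begin{equation}\label{param}
\delta_1:=a-\kappa>0,\quad\text{where}\quad
a:=\frac{\beta\sigma_B+\tau-m}{4},\quad
\kappa:=\frac{3\gamma(L^2+\tau^2)}{\beta\sigma_B^+}.
\end{equation}
\item[(1)] For $k=1,2,\dots$, compute
\begin{align}
x_k&\in\operatorname*{argmin}_x\Big\{\cL_\beta(x,y_{k-1},\lambda_{k-1})+\frac12\|x-x_{k-1}\|_G^2\Big\},\label{xstep}\\
y_k&\in\operatorname*{argmin}_y\Big\{\cL_\beta(x_k,y,\lambda_{k-1})+\frac\tau2\|y-y_{k-1}\|^2\Big\},\label{ystep}\\
\lambda_k&=\lambda_{k-1}-\beta\theta r_k,\qquad\text{where } r_k:=Ax_k+By_k-b.\label{lstep}
\end{align}
\end{itemize}
\hrule\bigskip

As in \cite{GMM}, the subproblems are assumed to have solutions. The starting point enters the bounds through $\Delta^0_\beta:=\cL_\beta(x_0,y_0,\lambda_0)-\bar\cL$ and
\begin{equation}\label{eta}
\begin{aligned}
\eta_0:=\min_{\Delta y_0,\,\Delta\lambda_0}\ \ &\frac{c_1}2\|B^*\Delta\lambda_0\|^2+a\|\Delta y_0\|^2\\
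\text{s.t.}\ \ &\tau\Delta y_0+(1-1/\theta)B^*\Delta\lambda_0=B^*\lambda_0-\nabla g(y_0),
\end{aligned}
\end{equation}
where $c_1:=2q/[\beta\theta(1-q)\sigma_B^+]$. This is a linear least-squares problem over an affine set, so the minimum is attained whenever $\eta_0$ is finite. The last constant we need is
\begin{equation}\label{delta2}
\delta_2:=\frac{\delta_1}{\beta\theta(\delta_1+2\kappa)}
=\Big(\beta\theta+\frac{6\theta\gamma(L^2+\tau^2)}{\sigma_B^+\delta_1}\Big)^{-1}.
\end{equation}

The following statement is \cite[Theorem~2.2]{GMM}, supplemented by the estimate \eqref{series}.

\begin{theorem}\label{main}
Suppose that {\bf(A0)}--{\bf(A4)} hold and that $\eta_0$ is finite. Set $M:=\max\{\eta_0,\Delta^0_\beta\}$ and $\hat\lambda_k:=\lambda_{k-1}-\beta(Ax_k+By_{k-1}-b)$. Then, for each $k\ge1$,
\begin{equation}\label{incl}
-G\Delta x_k\in\partial f(x_k)-A^*\hat\lambda_k,
\end{equation}
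and some $j\in\{1,\dots,k\}$ satisfies all three of the inequalities
\begin{equation}\label{rates}
\begin{gathered}
\|\Delta x_j\|_G\le\sqrt{\frac{6M}{k}},\qquad
\|\nabla g(y_j)-B^*\hat\lambda_j\|\le(\beta\|B^*B\|+\tau)\sqrt{\frac{3M}{\delta_1k}},\\
\|Ax_j+By_j-b\|\le\frac1{\beta\theta}\sqrt{\frac{3M}{\delta_2k}}.
\end{gathered}
\end{equation}
Moreover, for each $k\ge1$,
\begin{equation}\label{series}
S_k:=\sum_{j=1}^k\Big(\frac12\|\Delta x_j\|_G^2+\delta_1\|\Delta y_j\|^2+\delta_2\|\Delta\lambda_j\|^2\Big)\le\Delta^0_\beta+2\eta_0 .
\end{equation}
\end{theorem}

The proof gives two improvements at no cost. First, \eqref{rates} is deduced from \eqref{series}, so $M$ may be replaced by $(\Delta^0_\beta+2\eta_0)/3$. This gains a factor $\sqrt3$ when $\eta_0=0$. Second, the formula for $\kappa$ is used only in the last sentence of the proof of Lemma~\ref{lem:dual}. Hence the theorem remains true with the smaller value $\kappa=\gamma(L+2\tau)^2/(2\beta\sigma_B^+)$, where still $\delta_1=a-\kappa>0$ and $\delta_2$ is the first expression in \eqref{delta2}. For example, when $B=I$, $\tau=0$, $\theta=1$ and $m=L$, this relaxes condition \eqref{param} from $\beta>4L$ to $\beta>2L$.

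\section{Proof of Theorem \ref{main}}\label{sec:proof}

Inclusion \eqref{incl} is (F1) applied to \eqref{xstep}. The other claims are trivial if $f(x_0)=\infty$, so we assume that $f(x_0)<\infty$. Then $\cL_k:=\cL_\beta(x_k,y_k,\lambda_k)$ is finite for all $k\ge0$. Fix a solution $(\Delta y_0,\Delta\lambda_0)$ of \eqref{eta}, and define
\[
Y_k:=\sum_{j=0}^k\|\Delta y_j\|^2,\qquad
\Lambda_k:=\frac1{\beta\theta}\sum_{j=1}^k\|\Delta\lambda_j\|^2 .
\]

The first lemma bounds $\Lambda_k$ in terms of $Y_k$.

\begin{lemma}\label{lem:dual}
For each $k\ge1$,
\begin{equation}\label{dual}
\Lambda_k\le2\kappa Y_k+\frac{c_1}2\|B^*\Delta\lambda_0\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition of \eqref{ystep} is
\begin{equation}\label{yopt}
\nabla g(y_j)+\tau\Delta y_j=B^*(\lambda_{j-1}-\beta r_j),\qquad j\ge1.
\end{equation}
Write $d_j:=B^*\Delta\lambda_j$ for $j\ge0$. By \eqref{lstep}, this condition reads
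\[
\nabla g(y_j)+\tau\Delta y_j=B^*\lambda_j-(1-1/\theta)d_j .
\]
In this form it also holds for $j=0$, where it is the constraint in \eqref{eta}. Subtracting consecutive instances and multiplying by $\theta$, we get
\begin{equation}\label{rec}
d_j=(1-\theta)d_{j-1}+\theta\big[\nabla g(y_j)-\nabla g(y_{j-1})+\tau\Delta y_j-\tau\Delta y_{j-1}\big],\qquad j\ge1.
\end{equation}
Applying $\cP$, which fixes $d_j$ and $d_{j-1}$, and using {\bf(A2)}, we find
\[
\|d_j\|\le q\|d_{j-1}\|+\theta(L+\tau)\|\Delta y_j\|+\theta\tau\|\Delta y_{j-1}\|,\qquad j=1,\dots,k.
\]
Regard this as a componentwise inequality between nonnegative vectors of $\R^k$. With $D:=\sum_{j=1}^k\|d_j\|^2$, the triangle inequality in $\R^k$ gives
\[
\sqrt D\le q\sqrt{D+\|d_0\|^2}+\theta(L+2\tau)\sqrt{Y_k}.
\]
By convexity of the square, $(qs+t)^2\le qs^2+t^2/(1-q)$ for all real $s,t$. Therefore
\[
(1-q)D\le q\|d_0\|^2+\frac{\theta^2(L+2\tau)^2}{1-q}\,Y_k .
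\]
For $j\ge1$ we have $\Delta\lambda_j=-\beta\theta r_j\in\im(B)$ by {\bf(A1)}, so (F3) yields
\[
\Lambda_k\le\frac{D}{\beta\theta\sigma_B^+}\le\frac{c_1}2\|d_0\|^2+\frac{\gamma(L+2\tau)^2}{\beta\sigma_B^+}\,Y_k .
\]
The coefficient of $Y_k$ is at most $2\kappa$, because $(L+2\tau)^2\le5(L^2+\tau^2)$.
\end{proof}

The second lemma goes in the opposite direction.

\begin{lemma}\label{lem:primal}
For each $k\ge1$,
\begin{equation}\label{primal}
\frac12\sum_{j=1}^k\|\Delta x_j\|_G^2+2aY_k\le\Lambda_k+\cL_0-\cL_k+2a\|\Delta y_0\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider iteration $j$. Comparing $x_j$ with $x_{j-1}$ in \eqref{xstep} shows that the $x$-step lowers $\cL_\beta$ by at least $\frac12\|\Delta x_j\|_G^2$. By {\bf(A3)}, the objective in \eqref{ystep} is strongly convex with modulus $\beta\sigma_B+\tau-m=4a>0$. Its proximal term is nonnegative and vanishes at $y_{j-1}$, so by (F2) the $y$-step lowers $\cL_\beta$ by at least $2a\|\Delta y_j\|^2$. The multiplier step raises $\cL_\beta$ by $-\inner{\Delta\lambda_j}{r_j}=\|\Delta\lambda_j\|^2/(\beta\theta)$. Now sum over $j=1,\dots,k$ and add $2a\|\Delta y_0\|^2$ to both sides.
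\end{proof}

It remains to combine the two lemmas.

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $\omega:=\beta\theta\delta_2=\delta_1/(\delta_1+2\kappa)$, so that $0<\omega\le1$ and $2\kappa\omega\le\delta_1$. Adding $1+\omega$ times \eqref{dual} to \eqref{primal}, and using $a-\kappa=\delta_1$ and $1+\omega\le2$, we obtain
\[
\frac12\sum_{j=1}^k\|\Delta x_j\|_G^2+(2\delta_1-2\kappa\omega)Y_k+\omega\Lambda_k
\le\cL_0-\cL_k+2a\|\Delta y_0\|^2+c_1\|B^*\Delta\lambda_0\|^2 .
\]
The left side is at least $S_k$, and the last two terms on the right add up to $2\eta_0$. Thus $S_k\le\cL_0-\cL_k+2\eta_0$. Next, {\bf(A4)}, $\beta\ge\bar\beta$ and \eqref{lstep} give
\begin{equation}\label{low}
\cL_k-\bar\cL\ge-\inner{\lambda_k}{r_k}=\frac{\inner{\lambda_k}{\lambda_k-\lambda_{k-1}}}{\beta\theta}\ge\frac{\|\lambda_k\|^2-\|\lambda_{k-1}\|^2}{2\beta\theta},
\end{equation}
and hence
\[
S_k\le\Delta^0_\beta+2\eta_0+\frac{\|\lambda_{k-1}\|^2-\|\lambda_k\|^2}{2\beta\theta},\qquad k\ge1.
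\]
The lower limit of the last fraction as $k\to\infty$ is at most $0$, since otherwise $\|\lambda_k\|^2$ would tend to $-\infty$. As $\{S_k\}$ is nondecreasing, \eqref{series} follows.

Since $\Delta^0_\beta+2\eta_0\le3M$, the smallest of the $k$ summands of $S_k$ is at most $3M/k$. For its index $j$,
\[
\|\Delta x_j\|_G^2\le\frac{6M}k,\qquad
\|\Delta y_j\|^2\le\frac{3M}{\delta_1k},\qquad
\|\Delta\lambda_j\|^2\le\frac{3M}{\delta_2k}.
\]
Finally, $\hat\lambda_j=\lambda_{j-1}-\beta r_j+\beta B\Delta y_j$, so \eqref{yopt} and \eqref{lstep} give
\[
\nabla g(y_j)-B^*\hat\lambda_j=-(\beta B^*B+\tau I)\Delta y_j,\qquad
Ax_j+By_j-b=-\frac{\Delta\lambda_j}{\beta\theta}.
\]
The last two displays imply \eqref{rates}.
\end{proof}

\end{document}
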